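\documentclass{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ep}{\mathcal{E}_p}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\ran}{ran}
\newcommand{\step}[2]{\par\smallskip\textrm{---} \textit{Step #1}: #2.\par}

\begin{document}

\title[Global convergence of SGD on sliced Wasserstein losses]{Global convergence of SGD on discrete sliced Wasserstein losses with $(1+\varepsilon)d$ projections}
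\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{49Q22, 90C26, 60J05}

\begin{abstract}
The Sliced Wasserstein distance between two clouds of $n$ points in $\R^d$ is usually replaced by an average $\Ep$ over $p$ random projections. Tanguy, Flamary and Delon proved that Stochastic Gradient Descent (SGD) on this non-convex energy approaches its Clarke critical points, when noise is added and the step tends to zero. We show that SGD finds a global optimum. If $p\geq(1+\varepsilon)d$, then with probability $1-Ce^{-cp}$ over the projections, SGD converges almost surely to a permutation of the target, at an eventually linear rate, from every initial position and for every constant step $\alpha\in(0,n)$. The constants depend only on $n$, $\varepsilon$ and the aspect ratio of the target. The conclusion fails for $p\leq d$ and for $\alpha\geq n$. It holds although $\Ep$ has spurious strict local optima, which we prove for small $\varepsilon$ and large $d$. We also obtain convergence to global optima for noised schemes and for slowly decreasing steps.
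\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Optimal Transport between point clouds is expensive in general, but on the real line it reduces to sorting. The Sliced Wasserstein (SW) distance of Rabin et al.~\cite{rabin} exploits this by averaging the transport cost over one-dimensional projections. Let $Y,Z\in\R^{n\times d}$ be two clouds of $n$ points, stored as rows. With $p$ fixed unit directions $\theta_1,\dots,\theta_p$, the Monte-Carlo approximation of the squared SW distance between their uniform measures is
\begin{equation}\label{eq:Ep}
\Ep(Y):=\frac{1}{np}\sum_{i=1}^p\ \min_{\tau\in\mathfrak S_n}|(Y-Z_\tau)\theta_i|^2,
\end{equation}
where $Z_\tau$ has rows $z_{\tau(1)},\dots,z_{\tau(n)}$. One minimises $\Ep$ in the hope of reaching the set $\M:=\{Z_\sigma:\sigma\in\mathfrak S_n\}$. For random directions, $\M$ is almost surely the set of global optima when $p>d$, and it is a strict subset of it when $p\leq d$~\cite{reconstructing}.

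Tanguy, Flamary and Delon~\cite{tfd} analysed Stochastic Gradient Descent (SGD) on $\Ep$ and on the exact energy, building on~\cite{bianchi,davis}. As the step tends to zero, the interpolated iterates approach solutions of a differential inclusion (\cite{tfd}, Theorem 4.1). With additive noise, the iterates approach the set of Clarke critical points, either in probability for small constant steps (Theorem 4.2), or almost surely for square-summable steps and bounded trajectories (Theorem 4.3). This set contains every local optimum. Their experiments show a much stronger behaviour: with enough projections and a large constant step, SGD on $\Ep$ recovers the target up to numerical precision.

Later work has mostly considered the exact energy. Vauthier, Korba and M\'erigot~\cite{vkm} studied its critical points, and Vauthier~\cite{vauthier} proved that full gradient descent converges to one of them, in particular for discrete targets. For measures with densities, convergence to the target is known under an assumption excluding other critical points~\cite{li}, and with rates for Gaussian measures~\cite{thurin}. Choi and Seo~\cite{choi} constructed stable spurious equilibria of the SW flow.

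For $n=2$, SGD on $\Ep$ acts on $y_1-y_2$ as the randomised Kaczmarz method for real phase retrieval. Jeong and G\"unt\"urk~\cite{jeong} and Tan and Vershynin~\cite{tv1} proved its convergence from a good initialisation with $Cd$ measurements, for a large constant $C$. Arbitrary initialisations are treated in~\cite{tv2}, using order $d\log d$ fresh measurements.

In this paper we prove that, to leading order in $d$, SGD recovers the target with as few projections as are needed to determine it. We say that $Z$ has \emph{aspect ratio} at most $\kappa$ if $0<\max_{k,l}|z_k-z_l|\leq\kappa\min_{k\neq l}|z_k-z_l|$.

\begin{theorem*}[Theorems~\ref{thm:notrap} and~\ref{thm:constant}]
Let $n\geq2$, $\kappa\geq1$ and $\varepsilon>0$. There are $C,c>0$ such that the following holds for all $d\geq2$, all $p\geq(1+\varepsilon)d$ and every $Z\in\R^{n\times d}$ of aspect ratio at most $\kappa$. With probability at least $1-Ce^{-cp}$ over independent uniform directions $\theta_1,\dots,\theta_p$, for every step $\alpha\in(0,n)$ and every initial position, SGD on $\Ep$ converges almost surely to a point of $\M$, at an eventually linear rate.
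\end{theorem*}

Section~\ref{sec:steps} describes the gradient steps and introduces \emph{traps}, which are closed sets that no sequence of steps is sure to leave. Section~\ref{sec:landscape} contains the main argument: $\Ep$ can have spurious local optima, but it has no trap. Section~\ref{sec:sgd} deduces the convergence of constant-step, noised and decreasing-step schemes, and discusses sharpness. The estimates on random directions are proved in the Appendix.

\subsection*{Notations}
\begin{itemize}
\item $|\cdot|$: Euclidean norm; $\|\cdot\|$: Frobenius norm; $x\cdot y$: the associated inner products
\item $\|\cdot\|_{\mathrm{op}}$ and $s_{\min}$: largest and smallest singular values
\item $\row(X)$ and $\ran(X)$: spans of the rows and of the columns of $X$
\item $\gap(u):=\min_{k\neq l}|u_k-u_l|$ for $u\in\R^n$
\item $\#S$: cardinality of $S$
\item $\alpha$: learning rate; $h:=2\alpha/n$: normalised step
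\end{itemize}

\section{The Empirical Sliced Wasserstein Energy and its Gradient Steps}\label{sec:steps}

Throughout, $n,d\geq2$ and $Z$ has aspect ratio at most $\kappa$. Translating and rescaling both clouds, we assume that $z_1=0$ and $\max_{k,l}|z_k-z_l|=1$. Thus $\|Z\|\leq\sqrt n$, and $|z_k-z_l|\geq1/\kappa$ for $k\neq l$. A real Gaussian variable of standard deviation $s$ lies in $(-\gamma,\gamma)$ with probability at most $\gamma/s$. Hence
\begin{equation}\label{eq:gap}
\P(\gap(Zg)<\gamma)\leq n^2\kappa\gamma/2\qquad\text{for }g\sim\mathcal N(0,\Id).
\end{equation}

\subsection{Wells and gradient steps}

Let $g\in\R^d\setminus\{0\}$. We call the vectors $Z_\tau g$ the \emph{wells} of $g$. A permutation $\tau$ is \emph{optimal} for $(Y,g)$ if $Z_\tau g$ is a nearest well to $Yg$. By the rearrangement inequality, this means that no two coordinates are strictly ordered in opposite ways in $Yg$ and $Z_\tau g$. In particular:
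\begin{itemize}
\item[(W1)] if $|(Y-Z_\sigma)g|<\gap(Zg)/2$, then $\sigma$ is the only optimal permutation;
\item[(W2)] if $|(Y'-Y)g|<\gap(Yg)/2$, then $Yg$ and $Y'g$ have the same nearest well, and it is unique.
\end{itemize}
The almost-everywhere gradient of the cost of a unit direction $\theta$ is
\begin{equation}\label{eq:phi}
\varphi(Y,\theta):=\frac2n(Y-Z_\tau)\theta\theta^T,\qquad\tau\text{ optimal for }(Y,\theta),
\end{equation}
where ties are broken by an arbitrary measurable rule. A gradient step of learning rate $\alpha=nh/2$ along $g/|g|$ therefore ends in the finite set
\[
\T_g^h(Y):=\Big\{Y+h\,(Z_\tau-Y)\frac{gg^T}{|g|^2}\ :\ \tau\text{ optimal for }(Y,g)\Big\}.
\]

\subsection{Traps}

\begin{definition}
Let $h\in(0,2)$. An \emph{$h$-trap} for the directions $g_1,\dots,g_p$ is a non-empty closed set $K\subset\R^{n\times d}\setminus\M$ such that $\T_{g_i}^h(Y)\cap K\neq\varnothing$ for all $Y\in K$ and all $i$. The directions are \emph{trap-free} if they have no $h$-trap for any $h\in(0,2)$.
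\end{definition}

These notions do not depend on the lengths of the $g_i$. A family that contains a trap-free subfamily is trap-free.

\begin{lemma}[Projecting within a trap]\label{lem:proj}
Let $K$ be an $h$-trap and $g$ one of the directions.
\begin{itemize}
\item[i)] For each $Y\in K$ there is $\tau$ such that $Y+(Z_\tau-Y)gg^T/|g|^2\in K$. If $|(Y-Z_\sigma)g|<\gap(Zg)/2$, one can take $\tau=\sigma$.
\item[ii)] If $h<1$, then $K$ is also a $1$-trap.
\item[iii)] An element $Y$ of $K$ of least norm satisfies $|Yg|\leq|Zg|$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $Y_0=Y$, choose $Y_{t+1}\in\T_g^h(Y_t)\cap K$, and put $u_t=Y_tg$. Then $u_{t+1}=u_t+h(b_t-u_t)$, where $b_t$ is a nearest well to $u_t$. So $|u_{t+1}-b_{t+1}|\leq|1-h|\,|u_t-b_t|$. The increments are summable and $u_t$ converges to a well. Since $Y_t=Y+(u_t-u_0)g^T/|g|^2$ and $K$ is closed, the first claim of i) follows. In the second case, (W1) gives $b_t=Z_\sigma g$ for all $t$.

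Suppose that $h<1$. For a well $b\neq b_0$, the affine function $u\mapsto|u-b|^2-|u-b_0|^2$ is non-negative at $u_0$ and positive at $b_0$. Hence $b_t=b_0$ for all $t$, and the limit of $(Y_t)$ lies in $\T_g^1(Y)$. This proves ii). Finally, the operation in i) changes $\|Y\|^2$ by $(|Zg|^2-|Yg|^2)/|g|^2$, which gives iii).
\end{proof}

We call the operation in i) \emph{projecting along $g$}.

\subsection{A simplified case: clustered directions}

In a fixed dimension, it suffices to find $d$ directions that are very close to each other. We use this only for bounded $d$.

\begin{prop}\label{prop:cap}
There is $q=q(n,\kappa,d)\in(0,1)$ such that $2d$ independent uniform directions are trap-free with probability at least $q$.
\end{prop}

\begin{proof}
Denote the directions by $\phi_1,\dots,\phi_d,\theta_1,\dots,\theta_d$. Choose $\gamma=\gamma(n,\kappa,d)>0$ with $\P(\gap(Z\theta_1)\geq\gamma)\geq1/2$, and let $\eta=\gamma/(13\sqrt{nd})$. The following event has a probability bounded below in terms of $(n,\kappa,d)$: the matrix with rows $\phi_i$ has $s_{\min}\geq1/2$, the $\theta_i$ are linearly independent and within $\eta$ of $\theta_1$, and $\gap(Z\theta_1)\geq\gamma$.

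On this event, suppose that $K$ is a trap. By Lemma~\ref{lem:proj} iii) applied to the $\phi_i$, it contains a point of norm at most $2\sqrt{nd}$. Projecting this point along $\theta_1$ shows that, for some $\sigma$, the compact set
\[
\{E:\ Z_\sigma+E\in K,\ \|E\|\leq3\sqrt{nd},\ E\theta_i=0\text{ for some }i\}
\]
is non-empty. For $E$ in this set and any $j$, we have $|E\theta_j|\leq6\eta\sqrt{nd}<(\gamma-\eta)/2\leq\gap(Z\theta_j)/2$. The set is therefore stable under $E\mapsto E(\Id-\theta_j\theta_j^T)$. An element of least norm satisfies $E\theta_j=0$ for all $j$, so $E=0$ and $Z_\sigma\in K$, a contradiction.
\end{proof}

\section{Local Optima and Traps in the Optimisation Landscape of \texorpdfstring{$\Ep$}{Ep}}\label{sec:landscape}

Spurious local optima of $\Ep$ are illustrated in the plane in~\cite{tfd}. The next result, proved in Appendix~\ref{app:spurious}, shows that they persist in high dimension. Excluding them is therefore not a possible route to our main theorem.

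\begin{prop}[Spurious local optima]\label{prop:spurious}
There is $\varepsilon_0(n,\kappa)>0$ with the following property. Fix $\varepsilon\in(0,\varepsilon_0]$ and draw $p=\lceil(1+\varepsilon)d\rceil$ independent uniform directions. With probability tending to $1$ as $d\to\infty$, uniformly in $Z$, the energy $\Ep$ has a strict local minimiser outside $\M$.
\end{prop}

\begin{theorem}[Absence of traps]\label{thm:notrap}
For each $\varepsilon>0$ there are $C,c>0$, depending only on $(n,\kappa,\varepsilon)$, such that for all $d\geq2$ and $p\geq(1+\varepsilon)d$, a family of $p$ independent uniform directions is trap-free with probability at least $1-Ce^{-cp}$.
\end{theorem}

The rest of this section proves Theorem~\ref{thm:notrap}. Inside a supposed trap, we match almost $d$ projections exactly, each with its own permutation. We then change these permutations one at a time until most of them agree. To change one, we use $\varepsilon d$ reserve directions. A step along a reserve direction moves the chosen projection by about $d^{-1/2}$, and both signs are available. So $O(\sqrt d)$ well-chosen steps carry it to another well, while the cloud itself moves by only $O(d^{-1/4})$.

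\subsection{Properties of the random directions}

We may assume that $\varepsilon\leq1$ and represent the directions by standard Gaussian vectors $g_i$. For a small constant $\delta$, consider two disjoint sets of indices, a base $B$ and a reserve $R$, with
\[
\#B=\lfloor(1-\delta)d\rfloor,\qquad\#R=m:=\lceil\varepsilon d\rceil .
\]
Let $G_S$ be the matrix with rows $(g_i)_{i\in S}$, and let $G=G_{B\cup R}$. For $S\subset B$, let $Q_S$ be the orthogonal projector onto $\row(G_S)^\perp$. We call $S\subset B$ \emph{large} if $\#S\geq(1-5\delta)d$.

For a constant $\gamma>0$, let $B_\gamma=\{j\in B:\gap(Zg_j)\geq\gamma\}$. We say that $Y$ is \emph{locked} on $S\subset B_\gamma$, with \emph{labels} $(\sigma_j)_{j\in S}$, if $Yg_j=Z_{\sigma_j}g_j$ for all $j\in S$.

\begin{prop}\label{prop:good}
There are positive constants $c_0\leq1$, $L\geq1$, $\delta\leq\varepsilon/10$, $\gamma$, $t_0$ and $q_1$, depending only on $(n,\kappa,\varepsilon)$, with the following property. For each $\mu\in(0,1]$ there are $c,d_0>0$, depending only on $(n,\kappa,\varepsilon,\mu)$, such that for $d\geq d_0$ the statements below hold with probability at least $1-e^{-cd}$.
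\begin{itemize}
\item[(G1)] $\|G\|_{\mathrm{op}}\leq3\sqrt d$, $s_{\min}(G)\geq\varepsilon\sqrt d/10$ and $s_{\min}(G_B)\geq\delta\sqrt d/4$. For distinct $i,j\in B\cup R$, we have $d/2\leq|g_i|^2\leq2d$ and $|g_i\cdot g_j|\leq\mu d$.
\item[(G2)] $\#B_\gamma\geq(1-3\delta)d$.
\item[(G3)] If $S\subset B$, $\#S\geq d/(2\,n!)$ and $x\in\row(Z)$, then $|(\Id-Q_S)x|\geq c_0|x|$.
\item[(G4)] Let $S$ be large and $X=XQ_S\in\R^{n\times d}\setminus\{0\}$. More than $18d/L^2$ indices $i\in R$ satisfy $\|X\|/2\leq|Xg_i|\leq\|X\|$. If $\|X\|\leq4L\sqrt n$, then some $i\in R$ satisfies $0<|Xg_i|<\min(1,\gap(Zg_i)/2)$.
\item[(G5)] If $Y$ is locked on a large set and $x\in\row(Y)+\row(Z)$, then at most $m/(8\,n!)$ indices $i\in R$ satisfy $|x\cdot g_i|<t_0|x|$.
\item[(G6)] Let $S\subset B$ and $I\subset R$ with $\#I\geq d^{2/3}$. For all but at most $2d^{2/3}$ indices $j\in S$, each of the intervals $[\sqrt d,3\sqrt d]$ and $[-3\sqrt d,-\sqrt d]$ contains $g_i\cdot Q_{S\setminus\{j\}}g_j$ for at least $q_1\#I$ indices $i\in I$.
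\end{itemize}
\end{prop}

The proof is in Appendix~\ref{app:good}. We now assume (G1)--(G6) and suppose that $K$ is an $h$-trap for $(g_i)_{i\in B\cup R}$. By Lemma~\ref{lem:proj} ii) we may assume that $1\leq h<2$. Constants, including those implicit in $O(\cdot)$, depend only on $(n,\kappa,\varepsilon)$, and $d$ is sufficiently large.

By (G1), any matrix $X$ with $d$ columns satisfies $\sum_i|Xg_i|^2\leq9d\|X\|^2$. Thus, for $s>0$,
\begin{equation}\label{eq:count}
\#\{i\in B\cup R:\ |Xg_i|>s\}\leq9d\|X\|^2/s^2.
\end{equation}
For $\varnothing\neq S\subset B$ we have $s_{\min}(G_S)\geq\delta\sqrt d/4$. If $Y$ is locked on $S$, then $\sum_{j\in S}|Yg_j|^2=\sum_{j\in S}|Zg_j|^2\leq9dn$. Consequently, for such $Y$ and for $j\in B\setminus S$,
\begin{equation}\label{eq:M1}
\|Y(\Id-Q_S)\|\leq M_1:=12\sqrt n/\delta,\qquad|Q_Sg_j|\geq\delta\sqrt d/4 .
\end{equation}
We set $M:=5LM_1$.

\subsection{Keeping directions locked}

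A step along a new direction disturbs the locked ones. We repair this by always correcting the largest error, as in Agmon's relaxation method~\cite{agmon}. What needs proof is that no label changes during the repair.

\begin{lemma}[Restoring the locks]\label{lem:hold}
Suppose that $12\Lambda\sqrt\mu<\gamma$. Let $Y\in K$ be locked on $S$, let $i\in(B\cup R)\setminus S$, and let $v\in\R^n$ satisfy $|v|\leq\Lambda$. Then
\[
Y+\frac{vg_i^T}{|g_i|^2}\in K\quad\Longrightarrow\quad Y+\frac{v(Q_Sg_i)^T}{|g_i|^2}\in K.
\]
\end{lemma}

\begin{proof}
We may assume $S\neq\varnothing$. Let $D_0=vg_i^T/|g_i|^2$. Given $D_t$, choose $j\in S$ attaining $e_t:=\max_{j\in S}|D_tg_j|$ and put $D_{t+1}=D_t(\Id-g_jg_j^T/|g_j|^2)$. By (G1),
\[
\|D_0\|^2\leq\frac{2\Lambda^2}{d},\quad\|D_{t+1}\|^2\leq\|D_t\|^2-\frac{e_t^2}{2d},\quad e_0\leq2\mu\Lambda,\quad e_{t+1}\leq(1+2\mu)e_t.
\]
The first two bounds give $\sum_te_t^2\leq4\Lambda^2$, and the last gives $e_{t+1}^2-e_t^2\leq8\mu e_t^2$. Summing, we find for every $t$ that
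\[
e_t^2\leq4\mu^2\Lambda^2+32\mu\Lambda^2\leq36\mu\Lambda^2<\gamma^2/4.
\]
By induction, Lemma~\ref{lem:proj} i) with $\sigma=\sigma_j$ shows that $Y+D_t\in K$ for all $t$. Finally, $D_tQ_S=D_0Q_S$ and $e_t\to0$, so $D_t\to D_0Q_S$.
\end{proof}

The new point is locked on $S$ with the same labels, and we call this operation \emph{restoring $S$}. In each use below, $|v|$ is bounded by a constant that does not depend on $\mu$. We take $\Lambda$ larger than these finitely many constants, and then fix $\mu$ so that Lemma~\ref{lem:hold} applies.

\begin{lemma}[Adding a lock]\label{lem:lock}
Let $Y\in K$ be locked on $S$, and let $j\in B_\gamma\setminus S$ be such that $Yg_j$ is within $\Lambda/2$ of a well. Then for some $\tau$,
\[
Y+(Z_\tau-Y)g_j\frac{(Q_Sg_j)^T}{|Q_Sg_j|^2}\in K.
\]
This point is locked on $S\cup\{j\}$, with the same labels on $S$ and label $\tau$ at $j$. If $|(Y-Z_\sigma)g_j|<\gamma/2$, one can take $\tau=\sigma$.
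\end{lemma}

\begin{proof}
Take a step along $g_j$ that stays in $K$, and restore $S$. This moves $u=Yg_j$ to $u+h'(b-u)$, where $b$ is a nearest well and $h'=h|Q_Sg_j|^2/|g_j|^2\in(0,2)$. Repeat the operation. As in Lemma~\ref{lem:proj} i), the distance to the wells decreases geometrically, so $|v|\leq\Lambda$ at each step and $u$ converges to a well. In the stated case this well is $Z_\sigma g_j$. Every increment of $Y$ has the form $v'(Q_Sg_j)^T$, which identifies the limit.
\end{proof}

The next lemma keeps the cloud bounded, and it also supplies the final contradiction.

\begin{lemma}[Controlling the free coordinates]\label{lem:reset}
Let $Y\in K$ be locked on a large set $S$. Let $A\in\R^{n\times d}$ satisfy $Ag_j=Yg_j$ for $j\in S$, and assume that $\|Y\|,\|A\|\leq M+1$. Then $A+X\in K$ for some $X=XQ_S$ with $\|X\|\leq2L(\sqrt n+\|A\|)$. Moreover, $A\notin\M$.
\end{lemma}

\begin{proof}
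Let $X$ have least norm among the matrices such that $X=XQ_S$ and $A+X\in K$. Since $Y-A$ is one of them, $\|X\|\leq2M+2$. For $i\in R$, project $A+X$ along $g_i$, obtaining a permutation $\tau$, and put $v=(Z_\tau-A-X)g_i$. If $|v|\leq\Lambda$, restoring $S$ yields the competitor $X'=X+v(Q_Sg_i)^T/|g_i|^2$. It satisfies
\[
\|X'\|^2-\|X\|^2\leq\frac{|Xg_i+v|^2-|Xg_i|^2}{|g_i|^2}.
\]
By minimality,
\begin{equation}\label{eq:minimal}
|Xg_i|\leq|(Z_\tau-A)g_i|.
\end{equation}
If $X\neq0$, then (G4) and \eqref{eq:count} provide $i\in R$ with $\|X\|/2\leq|Xg_i|\leq\|X\|$, $|Zg_i|\leq L\sqrt n$ and $|Ag_i|\leq L\|A\|$. For this index $|v|=O(1)$, and \eqref{eq:minimal} gives the bound on $\|X\|$.

Suppose that $A=Z_\sigma$. Then $X\neq0$, as $K$ avoids $\M$, and $\|X\|\leq4L\sqrt n$. For the index given by the second part of (G4), we can take $\tau=\sigma$, and then $|v|<1$. Now \eqref{eq:minimal} reads $|Xg_i|\leq0$, a contradiction.
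\end{proof}

\subsection{Changing one label}

\begin{prop}\label{prop:relabel}
Let $Y\in K$ be locked on a large set $S$, with $\|Y\|\leq M$. Let $S_\sigma\subset S$ be the set of indices with label $\sigma$, and suppose that
\[
\#S_\sigma\geq d/(2\,n!),\qquad\#(S\setminus S_\sigma)>\delta d.
\]
Then there are $j\in S\setminus S_\sigma$ and $Y^+\in K$ with $\|Y^+\|\leq M+1$, such that $Y^+$ is locked on $S$ with label $\sigma$ at $j$ and the labels of $Y$ elsewhere.
\end{prop}

\begin{proof}
Write $E=Y-Z_\sigma$.

\step{1}{The reserve residuals detect the error}
For $k\neq l$ and $j\in S$ we have $|(y_k-y_l)\cdot g_j|\geq\gamma$. Since $\#S\geq d/2$, (G1) gives $|y_k-y_l|\geq\gamma/5$. By (G5) and $\binom n2\leq n!$, all but at most $m/8$ indices $i\in R$ satisfy $\gap(Yg_i)\geq t_0\gamma/5$. By \eqref{eq:count}, there is a constant $L_1$ such that all but at most $m/8$ of them satisfy $|Eg_i|\leq L_1$. Call $i\in R$ \emph{regular} if both bounds hold. For regular $i$, let $\tau_i$ be optimal for $(Y,g_i)$, and put
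\[
r_i:=(Z_{\tau_i}-Y)g_i,\qquad\text{so that }|r_i|\leq L_1.
\]

Fix a unit vector $w\in\R^n$, and put $x_\tau=(Y-Z_\tau)^Tw$ for $\tau\in\mathfrak S_n$. The vector $x_\sigma=E^Tw$ is orthogonal to $g_j$ for $j\in S_\sigma$, and $x_\tau-x_\sigma\in\row(Z)$. By (G3),
\[
c_0|x_\tau-x_\sigma|\leq|(\Id-Q_{S_\sigma})(x_\tau-x_\sigma)|=|(\Id-Q_{S_\sigma})x_\tau|\leq|x_\tau|.
\]
Hence $|x_\tau|\geq c_0|E^Tw|/2$ for every $\tau$. By (G5), all but at most $m/8$ indices $i\in R$ satisfy $|x_\tau\cdot g_i|\geq t_0|x_\tau|$ for all $\tau$ simultaneously. Since $w\cdot r_i=-x_{\tau_i}\cdot g_i$, we conclude that for every unit $w$, at least $5m/8$ regular indices satisfy
\begin{equation}\label{eq:detect}
|w\cdot r_i|\geq t_1|E^Tw|,\qquad t_1:=c_0t_0/2.
\end{equation}

\step{2}{Choosing the index $j$}
Define the constants
\[
L_2=\sqrt{18n/\delta},\qquad L_3=L_2/t_1,\qquad\zeta=\min\big(\gamma/(8L_3),\ t_0\gamma/20\big).
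\]
Partition the closed ball of radius $L_1$ in $\R^n$ into $O(1)$ pieces of diameter at most $\zeta$, and group the regular indices according to the piece containing $r_i$. Let $(I_\nu)$ be the groups with at least $d^{2/3}$ elements, and let $\bar r_\nu$ be one of the residuals of $I_\nu$. The other groups contain $O(d^{2/3})$ indices in total, so some index satisfying \eqref{eq:detect} lies in one of the $I_\nu$. Therefore
\begin{equation}\label{eq:detect2}
t_1|E^Tw|\leq\max_\nu|w\cdot\bar r_\nu|+\zeta\qquad\text{for every unit }w.
\end{equation}

Let $\Pi$ be the orthogonal projector onto $\row(E)$. Since $\|\Pi\|^2\leq n$, at most $\delta d/2$ indices $j$ satisfy $|\Pi g_j|>L_2$, by \eqref{eq:count}. We can thus choose $j\in S\setminus S_\sigma$ such that $|\Pi g_j|\leq L_2$ and the conclusion of (G6) holds for every $I_\nu$. By \eqref{eq:detect2}, for every unit $w$,
\[
|w\cdot Eg_j|\leq L_2|E^Tw|\leq L_3\max_\nu|w\cdot\bar r_\nu|+L_3\zeta .
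\]
The right-hand side is the support function of the compact convex set $L_3\operatorname{conv}\{\pm\bar r_\nu\}+\{|u|\leq L_3\zeta\}$. This set therefore contains $-Eg_j$, and there are real numbers $\omega_\nu$ such that
\begin{equation}\label{eq:omega}
\sum_\nu|\omega_\nu|\leq L_3,\qquad\Big|Eg_j+\sum_\nu\omega_\nu\bar r_\nu\Big|\leq L_3\zeta.
\end{equation}

\step{3}{Steering the $j$-th projection}
Let $S'=S\setminus\{j\}$ and $\beta_i=h\,(g_i\cdot Q_{S'}g_j)/|g_i|^2$. By the choice of $j$, for each sign, every group $I_\nu$ contains at least $q_1d^{2/3}$ indices $i$ such that $\beta_i$ has this sign and
\begin{equation}\label{eq:beta}
\frac1{2\sqrt d}\leq|\beta_i|\leq\frac{12}{\sqrt d}.
\end{equation}
We move a point $Y'\in K$, locked on $S'$, starting from $Y'=Y$ and treating the groups in turn. We repeat the following move as long as the sum of the $\beta_i$ already used in $I_\nu$ differs from $\omega_\nu$ by more than $12/\sqrt d$:
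\begin{quote}
Choose an unused $i\in I_\nu$ that satisfies \eqref{eq:beta}, $\beta_i\omega_\nu>0$ and $|(Y'-Y)g_i|\leq\zeta$. Take a step along $g_i$, and restore $S'$.
\end{quote}
Since $i$ is regular, (W2) shows that the only nearest well to $Y'g_i$ is $Z_{\tau_i}g_i$. The step is thus uniquely defined, so it stays in $K$. Its residual $r_i'=(Z_{\tau_i}-Y')g_i$ is within $2\zeta$ of $\bar r_\nu$. The move adds $h\,r_i'g_i^TQ_{S'}/|g_i|^2$ to $Y'$, and hence adds $\beta_ir_i'$ to $Y'g_j$.

We check that a suitable index always exists. The stopping rule prevents overshooting, so the indices used in $I_\nu$ satisfy $\sum|\beta_i|\leq|\omega_\nu|$. At any time, the set $U$ of all used indices therefore has at most $2L_3\sqrt d$ elements. Each is used once, so
\begin{equation}\label{eq:drift}
\|Y'-Y\|\leq\|G\|_{\mathrm{op}}\Big(\sum_{i\in U}\frac{h^2|r_i'|^2}{|g_i|^4}\Big)^{1/2}=O(d^{-1/4}).
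\end{equation}
By \eqref{eq:count}, only $O(\sqrt d)$ indices violate $|(Y'-Y)g_i|\leq\zeta$. Thus $O(\sqrt d)$ of at least $q_1d^{2/3}$ candidates are excluded, and one remains.

\step{4}{Locking the new label}
When all groups have been treated, \eqref{eq:omega} gives
\[
|(Y'-Z_\sigma)g_j|=\Big|Eg_j+\sum_{i\in U}\beta_ir_i'\Big|\leq L_3\zeta+2L_3\zeta+O(d^{-1/2})<\gamma/2.
\]
Lemma~\ref{lem:lock}, applied to $S'$ and $j$, yields $Y^+\in K$ with the required labels. By \eqref{eq:M1} we have $\|Y^+-Y'\|=O(d^{-1/2})$. Together with \eqref{eq:drift}, this gives $\|Y^+\|\leq M+1$.
\end{proof}

\subsection{Absence of traps}

\begin{proof}[Proof of Theorem~\ref{thm:notrap}]
We first show that the trap $K$ cannot exist.

\step{1}{Locking most of the base}
Let $Y_0$ be an element of $K$ of least norm. Lemma~\ref{lem:proj} iii) and (G1) give $\|Y_0\|\leq30\sqrt n/\varepsilon\leq M_1$. Starting from $Y=Y_0$ and $S=\varnothing$, we maintain a point $Y\in K$, locked on $S$, with $YQ_S=Y_0Q_S$. By \eqref{eq:M1}, such a point satisfies $\|Y\|\leq2M_1\leq M$.

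If $\#S<(1-4\delta)d$, then $\#(B_\gamma\setminus S)>\delta d$ by (G2). By \eqref{eq:count}, some $j\in B_\gamma\setminus S$ satisfies $|(Y-Z)g_j|\leq3(M+\sqrt n)/\sqrt\delta$. Lemma~\ref{lem:lock} adds $j$ to $S$ without changing $YQ_{S\cup\{j\}}$. We continue until $\#S\geq(1-4\delta)d$.

\step{2}{Making the labels agree}
Since $\#S\geq d/2$, some label $\sigma$ satisfies $\#S_\sigma\geq d/(2\,n!)$. If $\#(S\setminus S_\sigma)>\delta d$, apply Proposition~\ref{prop:relabel}, and then apply Lemma~\ref{lem:reset} to $Y^+$ with $A=Y^+(\Id-Q_S)$. We obtain a point of $K$ that is locked on $S$, has one more label equal to $\sigma$, and has norm at most $M_1+2L(\sqrt n+M_1)\leq M$.

After finitely many repetitions, $\#S_\sigma\geq(1-5\delta)d$. Lemma~\ref{lem:reset} then applies to the large set $S_\sigma$ with $A=Z_\sigma$. It gives $Z_\sigma\notin\M$, which is absurd.

\step{3}{The probability bound}
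We have shown that for $d$ at least a constant $d_1$, a block of $p_0=\#B+m\leq\min(p,2d)$ directions is trap-free with probability at least $1-e^{-cd}$. The $p$ directions contain $\lfloor p/p_0\rfloor\geq p/(4d)$ independent blocks, so the failure probability is at most $e^{-cp/4}$. For $d<d_1$, Proposition~\ref{prop:cap} bounds it by $(1-q)^{\lfloor p/(2d)\rfloor}$. Adjusting $C$ and $c$ completes the proof.
\end{proof}

\section{Stochastic Gradient Descent on \texorpdfstring{$\Ep$}{Ep}}\label{sec:sgd}

At a point of $\M$, all stochastic gradients vanish. Wojtowytsch~\cite{woj} showed that this kind of property can force constant-step SGD to converge to a global optimum, when the gradient noise is sufficiently spread out elsewhere. Here the stochastic gradient takes only $p$ values, and Theorem~\ref{thm:notrap} replaces that assumption. Passing from controllability to the behaviour of a Markov chain is classical (\cite{meyn}, Chapter 7). For small steps, we compare exponentially long entrance and exit times, as is usual in simulated annealing~\cite{hajek} and in the large deviation analysis of SGD~\cite{azizian}.

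We study the scheme of~\cite{tfd},
\begin{equation}\label{eq:sgd}
Y^{(t+1)}=Y^{(t)}-\alpha^{(t)}\varphi(Y^{(t)},\theta^{(t+1)})+\alpha^{(t)}a\,\xi^{(t+1)}.
\end{equation}
The $\theta^{(t)}$ are uniform on $\{\theta_1,\dots,\theta_p\}$, the $\xi^{(t)}$ are standard Gaussian matrices, and all are independent. The number $a\geq0$ is the noise level. The initial position is an arbitrary fixed point; independent random initial positions follow by conditioning.

\subsection*{Overview of Main Results}

Call the unit directions $\theta_1,\dots,\theta_p$ \emph{admissible} if they are trap-free and
\[
\lambda:=\lambda_{\min}\Big(\frac1p\sum_{i=1}^p\theta_i\theta_i^T\Big)>0,\qquad\rho:=\frac12\min_i\gap(Z\theta_i)>0.
\]
These two inequalities hold almost surely when $p\geq d$. By Theorem~\ref{thm:notrap}, $p\geq(1+\varepsilon)d$ random directions are therefore admissible with probability at least $1-Ce^{-cp}$. We fix admissible directions, and constants may now depend on them and on $Z$.

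\begin{theorem}[Constant-step SGD]\label{thm:constant}
Let $a=0$ and $\alpha^{(t)}=\alpha\in(0,n)$. Almost surely, there are $\sigma\in\mathfrak S_n$ and $\Gamma<\infty$ such that, with $h=2\alpha/n$,
\[
\|Y^{(t)}-Z_\sigma\|^2\leq\Gamma\,\big(1-h(2-h)\lambda\big)^t\qquad\text{for all }t.
\]
\end{theorem}

The next statement has the form of~\cite{tfd}, Theorem 4.2, with the Clarke critical set replaced by the global optima.

\begin{theorem}[Noised SGD]\label{thm:noised}
There is $a_0>0$ such that for $a\in[0,a_0]$, the schemes $(Y_\alpha^{(t)})$ of constant step $\alpha$ satisfy
\[
\forall r>0,\qquad\limsup_{t\to\infty}\ \P\big(\dist(Y_\alpha^{(t)},\M)>r\big)\xrightarrow[\alpha\to0]{}0.
\]
\end{theorem}

\begin{theorem}[Slowly decreasing steps]\label{thm:decreasing}
Let $a=0$, $\alpha^{(t)}\to0$ and $\alpha^{(t)}\log t\to\infty$. Then $Y^{(t)}$ converges almost surely to a point of $\M$.
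\end{theorem}

\subsection{Theoretical framework}

Suppose that $E=Y^{(t)}-Z_\sigma$ satisfies $\|E\|<\rho$. By (W1), a gradient step along $\theta=\theta^{(t+1)}$ replaces $E$ by $\widehat E=E(\Id-h\theta\theta^T)$. As for the randomised Kaczmarz method~\cite{strohmer}, for $h\in(0,2)$,
\begin{equation}\label{eq:local}
\|\widehat E\|^2=\|E\|^2-h(2-h)|E\theta|^2,\qquad\E_\theta\|\widehat E\|^2\leq(1-h(2-h)\lambda)\|E\|^2.
\end{equation}
In particular, the open set $\W_0:=\{Y:\dist(Y,\M)<\rho/2\}$ is stable under all gradient steps.

\begin{lemma}[Steering towards the optima]\label{lem:steer}
Let $h\in(0,2)$ and let $\K$ be compact. There are $N\geq1$, $\eta>0$ and compact sets $\K_0,\dots,\K_N$, with $\K_N=\K$ and $\K_0\subset\W_0$, that have the following property. For $1\leq s\leq N$ and $Y\in\K_s$, there is $i$ such that the closed $\eta$-neighbourhood of $\T_{\theta_i}^h(Y)$ is contained in $\K_{s-1}$.
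\end{lemma}

\begin{proof}
Write $\T_i=\T_{\theta_i}^h$ and define $\W_{s+1}=\{Y:\T_i(Y)\subset\W_s\text{ for some }i\}$. These sets increase, because $\W_0\subset\W_1$. If $Y'$ is close enough to $Y$, every optimal permutation for $(Y',\theta_i)$ is optimal for $(Y,\theta_i)$. Every point of $\T_i(Y')$ is then within $\|Y'-Y\|$ of $\T_i(Y)$. Hence the $\W_s$ are open.

Since each $\T_i(Y)$ is finite, the complement of $\bigcup_s\W_s$ would be an $h$-trap if it were non-empty. So $\K\subset\W_N$ for some $N\geq1$.

Given a compact $\K_s\subset\W_s$ and $Y\in\K_s$, choose $i$ and $\eta_Y>0$ such that the closed $2\eta_Y$-neighbourhood $F_Y$ of $\T_i(Y)$ lies in $\W_{s-1}$. For $Y'$ in an open ball around $Y$, the closed $\eta_Y$-neighbourhood of $\T_i(Y')$ lies in $F_Y$. Cover $\K_s$ by finitely many such balls, and let $\K_{s-1}$ be the union of the corresponding $F_Y$. Take for $\eta$ the smallest $\eta_Y$ used in the construction.
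\end{proof}

\subsection{Convergence of constant-step schemes}

\begin{proof}[Proof of Theorem~\ref{thm:constant}]
Let $(\mathcal F_t)$ be the filtration of the scheme. With $u=Y\theta$ and $b=Z_\tau\theta$, a step changes $\|Y\|^2$ by $|(1-h)u+hb|^2-|u|^2$. Since $|b|\leq\sqrt n$, this is at most $-\frac12h(2-h)|u|^2+C_h$ for a constant $C_h$. Therefore
\begin{equation}\label{eq:moment}
\E\big[\|Y^{(t+1)}\|^2\,\big|\,\mathcal F_t\big]\leq\big(1-\tfrac12h(2-h)\lambda\big)\|Y^{(t)}\|^2+C_h.
\end{equation}
The second moments are bounded, and Fatou's lemma gives $\liminf_t\|Y^{(t)}\|<\infty$ almost surely.

Let $H$ be the event that the scheme visits $\W_0$. By Lemma~\ref{lem:steer}, for each integer $r$ there is $N_r$ such that $\P(H\,|\,\mathcal F_t)\geq p^{-N_r}$ whenever $\|Y^{(t)}\|\leq r$. Thus $\limsup_t\P(H\,|\,\mathcal F_t)>0$ almost surely. By L\'evy's zero-one law, $\P(H\,|\,\mathcal F_t)$ tends to the indicator of $H$, so $\P(H)=1$.

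After its first visit to $\W_0$, the scheme stays within $\rho/2$ of some $Z_\sigma$. From that time on, $(1-h(2-h)\lambda)^{-t}\|Y^{(t)}-Z_\sigma\|^2$ is a non-negative supermartingale by \eqref{eq:local}. It is therefore almost surely bounded.
\end{proof}

\subsection{Convergence of noised schemes}

Let $h^{(t)}=2\alpha^{(t)}/n$ and $V(Y)=(\|Y\|-\sqrt n/\lambda)_+^2$.

\begin{lemma}[Drift and entrance time]\label{lem:entry}
There are $C\geq1$ and $h_0\in(0,1]$ such that the following holds for all $a\leq1$.
\begin{itemize}
\item[i)] If $h^{(t)}\leq h_0$, then $\E V(Y^{(t+1)})\leq(1-\lambda h^{(t)})\E V(Y^{(t)})+C(h^{(t)})^2$.
\item[ii)] Suppose that $0<\underline h\leq h^{(t)}\leq1$ on a window of at least $e^{C/\underline h}$ consecutive times. The probability that the scheme avoids $\W_0$ throughout the window is at most $\underline h+2\max_t\E V(Y^{(t)})$, the maximum being over the window.
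\end{itemize}
\end{lemma}

\begin{proof}
i) The gradient $\nabla V(Y)=2(\|Y\|-\sqrt n/\lambda)_+Y/\|Y\|$ is $2$-Lipschitz. Given $Y^{(t)}=Y$, and with $h=h^{(t)}$, the increment $\Delta$ satisfies
\[
\E[Y\cdot\Delta]\leq h(\sqrt n\|Y\|-\lambda\|Y\|^2),\qquad\E\|\Delta\|^2\leq C'h^2(1+V(Y)).
\]
So $\E V(Y+\Delta)\leq(1-2\lambda h)V(Y)+C'h^2(1+V(Y))$, and we take $h_0\leq\lambda/C'$.

ii) Apply Lemma~\ref{lem:steer} with step $1$ to $\K=\{V\leq1\}$. We imitate one step of size $1$ by a \emph{round}: the same direction $\theta$ is drawn until the sum of the $h^{(t)}$ reaches a constant $\ell_0$, and each noise term has norm at most $h^{(t)}\eta'$, for a constant $\eta'<\rho$.

Let $Y$ be the starting point of the round and $\tau$ the permutation used at its first step. If $(Z_\tau\theta)_k>(Z_\tau\theta)_l$, then $D=(Y\theta)_k-(Y\theta)_l$ is non-negative. After a step, this difference is at least $(1-h^{(t)})D+2h^{(t)}(\rho-\eta')>0$. By induction, $\tau$ is used during the whole round. The round therefore ends within
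\[
e^{-\ell_0}\|Y-Z_\tau\|+(\ell_0+1)\eta'
\]
of $\T_\theta^1(Y)$. Choose $\ell_0$, and then $\eta'$, so that this is at most $\eta$ on all the sets $\K_s$.

Each prescribed iteration has conditional probability at least $q:=p^{-1}\P(\|\xi\|\leq2\eta'/n)>0$. From any point of $\K$, the scheme thus enters $\W_0$ within $\ell=N\lceil\ell_0/\underline h\rceil$ iterations with probability at least $q^\ell$. For $C$ large, the window contains $J=\lceil2q^{-\ell}/\underline h\rceil$ successive blocks of $\ell$ iterations.

By Markov's inequality, at least half of the blocks start outside $\K$ with probability at most $2\max_t\E V(Y^{(t)})$. Conditioning successively at the block starts that lie in $\K$, the probability that there are at least $J/2$ of them and that $\W_0$ is avoided is at most $(1-q^\ell)^{J/2}\leq e^{-1/\underline h}\leq\underline h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noised}]
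Let $h\leq h_0$, $a\leq1$ and $T=\lceil e^{C/h}\rceil$. By Lemma~\ref{lem:entry}, $\limsup_t\E V(Y^{(t)})\leq Ch/\lambda$. For all large $t$, the scheme therefore visits $\W_0$ during $[t-2T,t-T]$ with probability $1-O(h)$. Restart it at the first such visit, near a point $Z_\sigma$. Let $E_s$ be its difference from $Z_\sigma$ after $s$ further iterations, and let $s_*$ be the first $s$ with $\|E_s\|\geq\rho$.

\step{1}{Staying near the optimum}
Put $\beta=2C/\rho^2$ and $U(E)=\exp(\beta\|E\|^2/h)$. For $\|\widehat E\|\leq\rho$ and $\chi:=\beta hn^2a^2/2\leq1/2$, a Gaussian integral gives
\[
\E_\xi\,U(\widehat E+\alpha a\xi)=(1-\chi)^{-nd/2}\exp\Big(\frac{\beta\|\widehat E\|^2}{h(1-\chi)}\Big)\leq e^{C''a^2}U(\widehat E),
\]
where $C''$ does not depend on $h$ or $a$. By \eqref{eq:local}, $U(\widehat E)\leq e^{-\beta|E\theta|^2}U(E)$. If $\|E\|\geq\rho/2$, then some direction satisfies $|E\theta_i|^2\geq\lambda\rho^2/4$. Choose $a_0\in(0,1]$ such that $\beta n^2a_0^2\leq1$ and
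\[
e^{C''a_0^2}\leq2,\qquad e^{C''a_0^2}\Big(1-\frac{1-e^{-\beta\lambda\rho^2/4}}p\Big)\leq1.
\]
For $a\leq a_0$ and $s<s_*$, the conditional expectation of $U(E_{s+1})$ is at most $U(E_s)$ if $\|E_s\|\geq\rho/2$, and at most $2e^{\beta\rho^2/(4h)}$ otherwise. Hence $\E U(E_{\min(2T,s_*)})\leq(1+4T)e^{\beta\rho^2/(4h)}$, and
\[
\P(s_*\leq2T)\leq(1+4T)e^{-3C/(2h)}\xrightarrow[h\to0]{}0.
\]

\step{2}{Concentrating at the optimum}
Let $v_s=\E[\|E_s\|^2\mathbf 1_{s<s_*}]$. By \eqref{eq:local}, $v_{s+1}\leq(1-\lambda h)v_s+\alpha^2a^2nd$. For $T\leq s\leq2T$, this gives $v_s\leq\rho^2e^{-\lambda hT}+O(h)$, which tends to $0$ with $h$. Time $t$ corresponds to such an $s$, and Markov's inequality concludes the proof.
\end{proof}

\subsection{Convergence for decreasing learning rates}

\begin{proof}[Proof of Theorem~\ref{thm:decreasing}]
Since $h^{(t)}\to0$ and $\sum_th^{(t)}=\infty$, Lemma~\ref{lem:entry} i) gives $\E V(Y^{(t)})\to0$. Let $\underline h$ be the smallest step on $[t,2t]$. Then $\underline h\log t\to\infty$, so $e^{C/\underline h}\leq t$ for large $t$. By Lemma~\ref{lem:entry} ii), the probability of visiting $\W_0$ during $[t,2t]$ tends to $1$.

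Almost surely, the scheme therefore visits $\W_0$ at a time after which $h^{(t)}\leq1$. From then on, by \eqref{eq:local}, its distance to some $Z_\sigma$ is non-increasing and tends to $0$ in mean square. It thus tends to $0$ almost surely.
\end{proof}

\subsection{Discussion on sharpness and generalisation}

\textbf{Number of projections.} Theorem~\ref{thm:constant} fails for $p\leq d$. If $p<d$, the component of $Y$ orthogonal to the directions never changes. If $p=d$, there is almost surely a point $Y^*$ with $Y^*\theta_1=Z_\sigma\theta_1$ for some $\sigma\neq\mathrm{id}$, and $Y^*\theta_i=Z\theta_i$ for $i\geq2$. It lies outside $\M$, and by the computation \eqref{eq:local} all small balls around it are stable under the steps.

\textbf{Learning rate.} A step multiplies the difference between the means of the two clouds by $\Id-h\theta\theta^T$. For $\alpha\geq n$, this never decreases its norm. The interval $(0,n)$ is therefore optimal.

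\textbf{Square-summable steps.} Theorem~\ref{thm:decreasing} does not extend to all the steps allowed in~\cite{tfd}, Theorem 4.3. Let $Y^*$ be the local optimum of Proposition~\ref{prop:spurious}. In a small ball around it, $\E_\theta\varphi(Y,\theta)$ is the gradient of a convex quadratic minimised at $Y^*$ (see the end of Appendix~\ref{app:spurious}). The scheme stopped on leaving this ball thus satisfies $\E\|Y^{(t)}-Y^*\|^2\leq\|Y^{(0)}-Y^*\|^2+C\sum_s(\alpha^{(s)})^2$. When the right-hand side is small, the scheme stays in the ball forever with positive probability.

\textbf{Batching.} Theorem~\ref{thm:constant} also holds if each iteration averages the gradients of $b$ independent draws. By convexity, the stability of $\W_0$ and the inequalities in \eqref{eq:local} and \eqref{eq:moment} are preserved. Moreover, a batch consists of copies of a prescribed direction with probability $p^{-b}$.

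\section{Conclusion and Outlook}

For fixed $n$ and bounded aspect ratio, the number of random projections needed for the global convergence of SGD on $\Ep$ is $(1+o(1))d$ as $d\to\infty$. Just above this threshold the energy has spurious local optima, and constant-step SGD leaves all of them.

Our results have two limitations. The constants of Theorem~\ref{thm:notrap} depend very poorly on $n$, so we obtain no useful bound on $p$ when $n$ is comparable to $d$. We also give no polynomial bound on the time before the linear rate sets in, since the sequences of directions used in the proof have tiny probability. It would be interesting to know which ratios $p/d$ and which learning rates give convergence in polynomial time.

\begin{thebibliography}{99}

\bibitem{agmon} S.~Agmon, \emph{The relaxation method for linear inequalities}, Canad. J. Math. \textbf{6} (1954), 382--392.

\bibitem{azizian} W.~Azizian, F.~Iutzeler, J.~Malick, and P.~Mertikopoulos, \emph{The global convergence time of stochastic gradient descent in non-convex landscapes: Sharp estimates via large deviations}, arXiv:2503.16398.

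\bibitem{bianchi} P.~Bianchi, W.~Hachem, and S.~Schechtman, \emph{Convergence of constant step stochastic gradient descent for non-smooth non-convex functions}, Set-Valued Var. Anal. \textbf{30} (2022), 1117--1147.

\bibitem{choi} B.~Choi and G.~Seo, \emph{Smooth and stable spurious critical points of the sliced-Wasserstein loss}, arXiv:2612.44910.

\bibitem{davis} D.~Davis, D.~Drusvyatskiy, S.~Kakade, and J.~D. Lee, \emph{Stochastic subgradient method converges on tame functions}, Found. Comput. Math. \textbf{20} (2020), 119--154.

\bibitem{frieze} A.~M. Frieze, \emph{On the independence number of random graphs}, Discrete Math. \textbf{81} (1990), 171--175.

\bibitem{hajek} B.~Hajek, \emph{Cooling schedules for optimal annealing}, Math. Oper. Res. \textbf{13} (1988), 311--329.

\bibitem{hmt} N.~Halko, P.-G. Martinsson, and J.~A. Tropp, \emph{Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions}, SIAM Rev. \textbf{53} (2011), 217--288.

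\bibitem{jeong} H.~Jeong and C.~S. G\"unt\"urk, \emph{Convergence of the randomized Kaczmarz method for phase retrieval}, arXiv:1706.10291.

\bibitem{li} S.~Li and C.~Moosm\"uller, \emph{Measure transfer via stochastic slicing and matching}, arXiv:2307.05705.

\bibitem{meyn} S.~Meyn and R.~L. Tweedie, \emph{Markov chains and stochastic stability}, 2nd ed., Cambridge University Press, 2009.

\bibitem{rabin} J.~Rabin, G.~Peyr\'e, J.~Delon, and M.~Bernot, \emph{Wasserstein barycenter and its application to texture mixing}, SSVM 2011, Springer, 2012, pp.~435--446.

\bibitem{strohmer} T.~Strohmer and R.~Vershynin, \emph{A randomized Kaczmarz algorithm with exponential convergence}, J. Fourier Anal. Appl. \textbf{15} (2009), 262--278.

\bibitem{tv1} Y.~S. Tan and R.~Vershynin, \emph{Phase retrieval via randomized Kaczmarz: Theoretical guarantees}, arXiv:1706.09993.

\bibitem{tv2} Y.~S. Tan and R.~Vershynin, \emph{Online stochastic gradient descent with arbitrary initialization solves non-smooth, non-convex phase retrieval}, arXiv:1910.12837.

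\bibitem{tfd} E.~Tanguy, R.~Flamary, and J.~Delon, \emph{Properties of discrete sliced Wasserstein losses}, Math. Comp. \textbf{94} (2025); arXiv:2307.10352.

\bibitem{reconstructing} E.~Tanguy, R.~Flamary, and J.~Delon, \emph{Reconstructing discrete measures from projections. Consequences on the empirical sliced Wasserstein distance}, arXiv:2304.12029.

\bibitem{thurin} G.~Thurin, C.~Boyer, and K.~Nadjahi, \emph{Convergence rates for distribution matching with sliced optimal transport}, arXiv:2602.10691.

\bibitem{turner} P.~Turner, R.~Meka, and P.~Rigollet, \emph{Balancing Gaussian vectors in high dimension}, Conference on Learning Theory, 2020.

\bibitem{vauthier} C.~Vauthier, \emph{Gradient descent convergence and second-order analysis of the sliced-Wasserstein distance}, arXiv:2612.14031.

\bibitem{vkm} C.~Vauthier, A.~Korba, and Q.~M\'erigot, \emph{Towards understanding gradient dynamics of the sliced-Wasserstein distance via critical point analysis}, ICML 2025, PMLR \textbf{267}, 61071--61107.

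\bibitem{vershynin} R.~Vershynin, \emph{Introduction to the non-asymptotic analysis of random matrices}, Compressed Sensing, Cambridge University Press, 2012, pp.~210--268.

\bibitem{woj} S.~Wojtowytsch, \emph{Stochastic gradient descent with noise of machine learning type. Part I: Discrete time analysis}, arXiv:2105.01650.

\end{thebibliography}

\appendix
\section{}

We use Hoeffding's and Bernstein's inequalities, and the following standard facts~\cite{vershynin}.
\begin{itemize}
\item The singular values of an $N\times N'$ standard Gaussian matrix, $N\geq N'$, lie within $\sqrt{N'}+u$ of $\sqrt N$ with probability at least $1-2e^{-u^2/2}$.
\item A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $u$ with probability at most $e^{-u^2/2}$.
\item For $\eta\leq1$, the unit sphere of $\R^D$ has an $\eta$-net with at most $(3/\eta)^D$ points.
\end{itemize}

\subsection{Proof of Proposition~\ref{prop:good}}\label{app:good}

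\begin{lemma}[Uniform small-ball estimate]\label{lem:smallball}
Let $W\subset\R^d$ be a fixed subspace of dimension at most $D$, and let $\nu\in(0,1)$ and $t\in(0,1/2)$. Consider at most $d$ independent standard Gaussian vectors $g_i$. The probability that their matrix has operator norm at most $3\sqrt d$, and that some $x\in W$ satisfies $|x\cdot g_i|<t|x|$ for more than $2\nu d$ indices, is at most
\[
\big(9/(t\sqrt\nu)\big)^D\,2^d\,(2t)^{\nu d}.
\]
\end{lemma}

\begin{proof}
Take a $(t\sqrt\nu/3)$-net of the unit sphere of $W$. Let $x$ be a unit vector as in the statement, and $x_0$ a nearest net point. As in \eqref{eq:count}, at most $\nu d$ indices satisfy $|(x-x_0)\cdot g_i|>t$. So at least $\nu d$ indices satisfy $|x_0\cdot g_i|<2t$. For fixed $x_0$, this has probability at most $2^d(2t)^{\nu d}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:good}]
We choose $c_0$ first, then $L$, then $\delta$, and finally $\gamma$, $t_0$ and $q_1$. Each assertion below holds outside an event whose probability is exponentially small in $d$.

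\step{1}{(G1) and (G2)}
For $\delta\leq\varepsilon/10$ and large $d$, the matrix $G$ has between $(1+\varepsilon/2)d$ and $2d$ rows. The singular value bounds follow from $1+\sqrt2<3$, $\sqrt{1+\varepsilon/2}-1\geq\varepsilon/5$ and $1-\sqrt{1-\delta}\geq\delta/2$. Bernstein's inequality and a union bound give the rest of (G1). For $\gamma=\delta/(n^2\kappa)$, \eqref{eq:gap} and Hoeffding's inequality give $\#(B\setminus B_\gamma)\leq\delta d$, hence (G2).

\step{2}{(G3)}
Apply Lemma~\ref{lem:smallball} to $(g_j)_{j\in B}$, with $W=\row(Z)$, $\nu=1/(8\,n!)$ and $t=t(n)$ such that $2(2t)^\nu\leq e^{-1}$. If $\#S\geq d/(2\,n!)$ and $x\in W$, then at least $d/(4\,n!)$ indices $j\in S$ satisfy $|x\cdot g_j|\geq t|x|$. Since $|G_Sx|\leq3\sqrt d\,|(\Id-Q_S)x|$, (G3) holds with $c_0=t/(6\sqrt{n!})$. This constant does not depend on $\delta$.

We now condition on $G_B$, assuming that it satisfies the bounds obtained so far. The vectors $(g_i)_{i\in R}$ remain independent and standard Gaussian.

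\step{3}{(G4)}
Let $\gamma_0=c_0/(n^2\kappa)$. Fix $s\in(0,1]$, a large set $S$, and $X_0=X_0Q_S$ with $\|X_0\|=1$. For a standard Gaussian $g$, the law of $|X_0g|$ depends only on the singular values of $X_0$, which range over a compact subset of $\R^n$. The probability that $5s/8<|X_0g|<7s/8$ is a positive, lower semicontinuous function of them. It is thus at least $8q(s)$, for some $q(s)>0$ depending only on $n$ and $s$.

This event depends only on $Q_Sg$. Given $Q_Sg$, each $(z_k-z_l)\cdot g$ with $k\neq l$ is Gaussian with standard deviation at least $c_0/\kappa$, by (G3). So $\gap(Zg)\geq\gamma_0$ with conditional probability at least $1/2$. By Hoeffding's inequality, at least $2q(s)m$ reserve vectors satisfy both conditions, except with probability $e^{-8q(s)^2m}$.

Let $\eta=s\sqrt{q(s)\varepsilon}/24$. For each large $S$, take an $\eta$-net of $\{X=XQ_S,\ \|X\|=1\}$. The total number of net points is at most
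\[
(3/\eta)^{5\delta nd}\sum_{k\leq5\delta d}\binom dk\leq\Big((3/\eta)^n\,\frac e{5\delta}\Big)^{5\delta d}.
\]
This is at most $e^{4q(s)^2\varepsilon d}$ when $\delta$ is small enough in terms of $(n,s,\varepsilon)$, so the preceding count holds at all net points. If $\|X-X_0\|\leq\eta$, then by \eqref{eq:count} at most $q(s)m$ indices satisfy $|(X-X_0)g_i|>s/8$. Consequently, for every large $S$ and every $X=XQ_S\neq0$, at least $q(s)m$ indices $i\in R$ satisfy
\[
s\|X\|/2\leq|Xg_i|\leq s\|X\|\qquad\text{and}\qquad\gap(Zg_i)\geq\gamma_0.
\]
Choose $L\geq1$ with $18/L^2<q(1)\varepsilon$. The two parts of (G4) follow by taking $s=1$ and $s=\gamma_0/(10L\sqrt n)$. We now fix $\delta\leq\varepsilon/(192\,n!)$, small enough for both values of $s$.

\step{4}{(G5)}
If $Y$ is locked on $S$, the matrix $A=Y(\Id-Q_S)$ is determined by $S$, the labels and $G_B$. There are at most $(1+n!)^d$ choices of $S$ and labels. For large $S$, the space $\row(Y)+\row(Z)$ is contained in $\row(A)+\ran(Q_S)+\row(Z)$, whose dimension is at most $5\delta d+2n\leq6\delta d$.

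Apply Lemma~\ref{lem:smallball} to $(g_i)_{i\in R}$ and to each of these spaces, with $\nu=\varepsilon/(16\,n!)$ and $t=t_0$. Since $6\delta\leq\nu/2$, the probabilities sum to at most $(C\,t_0^{\nu/2})^d$, where $C=C(n,\varepsilon)$. Choose $t_0$ so that this is at most $e^{-d}$. As $2\nu d\leq m/(8\,n!)$, (G5) follows.

\step{5}{(G6)}
Fix a non-empty $S\subset B$ and put $f_j=Q_{S\setminus\{j\}}g_j$ for $j\in S$. Then $\delta\sqrt d/4\leq|f_j|\leq3\sqrt d$. The vectors $f_j/|f_j|^2$ are the columns of the pseudo-inverse of $G_S$. So the matrix $F$ with columns $f_j$ satisfies $\|F\|_{\mathrm{op}}\leq36\sqrt d/\delta$.

Let $\psi(x)=(1-|x-2|)_+$. The variance of $g_i\cdot f_j/\sqrt d$ lies in $[\delta^2/16,9]$, so $\E\psi(\pm g_i\cdot f_j/\sqrt d)\geq2q_1$ for some $q_1=q_1(\delta)>0$. Fix a sign and sets $I\subset R$, $J\subset S$ with at least $d^{2/3}$ elements each. The sum
\[
\Sigma=\sum_{i\in I,\ j\in J}\psi(\pm g_i\cdot f_j/\sqrt d)
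\]
is a $(36/\delta)\sqrt{\#I\,\#J}$-Lipschitz function of $G_R$. Hence $\P(\Sigma\leq q_1\#I\,\#J)\leq e^{-c'd^{4/3}}$ for a constant $c'>0$. There are at most $2\cdot8^d$ choices of $S$, $I$, $J$ and the sign, so $\Sigma>q_1\#I\,\#J$ for all of them.

Since $\psi\leq\mathbf 1_{[1,3]}$, for each sign fewer than $d^{2/3}$ indices $j$ can violate the conclusion of (G6). Otherwise they would form a set $J$ with $\Sigma<q_1\#I\,\#J$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:spurious}}\label{app:spurious}

We show that $\M$ is surrounded by an energy barrier whose height is polynomial in $\varepsilon$, and that beyond it lies a point whose energy is exponentially small in $1/\varepsilon$. The second part is a vector balancing argument in the spirit of~\cite{turner}. It combines a second moment bound with concentration, a device due to Frieze~\cite{frieze}.

Here $m=p-d=\lceil\varepsilon d\rceil$, and $G$ is the $p\times d$ Gaussian matrix of all the directions. Assertions hold with probability tending to $1$, and $\varepsilon$ is small. In particular, $\|G\|_{\mathrm{op}}\leq3\sqrt d$ and $d/2\leq|g_i|^2\leq2d$ for all $i$. Therefore
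\begin{equation}\label{eq:F}
\tfrac12F^2\leq np\,\Ep\leq2F^2,\qquad\text{where }F(Y)^2:=\frac1d\sum_{i=1}^p\min_\tau|(Y-Z_\tau)g_i|^2.
\end{equation}

\step{1}{The barrier}
Let $\gamma=\varepsilon/(8n^2\kappa)$ and $\varrho=\gamma\sqrt\varepsilon/18$. By \eqref{eq:gap}, at most $m/4$ indices satisfy $\gap(Zg_i)<\gamma$. If $\|Y-Z_\sigma\|=\varrho$, then as in \eqref{eq:count} at most $m/4$ indices satisfy $|(Y-Z_\sigma)g_i|>\gamma/3$. By (W1), $\sigma$ is optimal for all but at most $\lfloor m/2\rfloor$ directions.

An $N\times d$ standard Gaussian matrix with $N\geq d\geq2$ satisfies (\cite{hmt}, Proposition A.3)
\[
\P(s_{\min}\leq s)\leq\Big(\frac{e\sqrt N\,s}{N-d+1}\Big)^{N-d+1}.
\]
For $N=p-\lfloor m/2\rfloor$ and $s=\varepsilon^2\sqrt d/100$, this is at most $(0.08\,\varepsilon)^{m/2}$. There are at most $(11/\varepsilon)^{m/2}$ ways to delete $\lfloor m/2\rfloor$ rows of $G$, so all the resulting matrices have $s_{\min}>s$. Thus
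\begin{equation}\label{eq:barrier}
F(Y)\geq\varepsilon^2\varrho/100\qquad\text{whenever }\dist(Y,\M)=\varrho.
\end{equation}

\step{2}{An almost consistent choice of signs}
Let $b=G(z_1-z_2)$. By the law of large numbers, $\sqrt d/(2\kappa)\leq|b|\leq3\sqrt d$ and $\sum_ib_i^4\leq4|b|^4/p$. Condition on $b$. Then $\ran(G)^\perp$ is a uniformly distributed $m$-dimensional subspace of $b^\perp$. We realise it as $\row(\Xi)$, where the $m$ rows of $\Xi$ are independent standard Gaussian vectors of $b^\perp$. We have $s_{\min}(\Xi)\geq\sqrt d/2$.

For $s\in\{\pm1\}^p$, write $sb$ for the entrywise product and put $\chi(s)=\sum_is_ib_i^2/|b|^2$. For uniform $s$, Hoeffding's inequality gives $\P(|\chi(s)|>u)\leq2e^{-pu^2/8}$. Let $\mathcal S=\{s:|\chi(s)|\leq1/2\}$, and for $s\in\mathcal S$ let $v_s$ be the normalised projection of $sb$ onto $b^\perp$. For independent uniform $s,s'\in\mathcal S$, the correlation
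\[
\omega:=v_s\cdot v_{s'}=\frac{\chi(ss')-\chi(s)\chi(s')}{\sqrt{(1-\chi(s)^2)(1-\chi(s')^2)}}
\]
satisfies $|\omega|\leq\frac43|\chi(ss')|+\frac23|\chi(s)|$. Hence $\P(|\omega|>u)\leq5e^{-pu^2/32}$ for large $d$. Since $m\leq p/64$, this gives $\E e^{m\omega^2}\leq6$.

Let $\eta=3e^{-1/(256\varepsilon)}\leq1$. Let $P$ be the proportion of $s\in\mathcal S$ with $|\Xi v_s|\leq\eta\sqrt m$, and let $\pi_0=\E P$. Considering the cube $[-\eta,\eta]^m$, we get $\pi_0\geq(\eta/3)^m\geq e^{-p/128}$. The density of $\Xi v_s$ is at least $(2\pi)^{-m/2}e^{-\eta^2m/2}$ on the ball of radius $\eta\sqrt m$. If $|\omega|\leq1/2$, the joint density of $(\Xi v_s,\Xi v_{s'})$ is at most $(2\pi)^{-m}(1-\omega^2)^{-m/2}\leq(2\pi)^{-m}e^{m\omega^2}$. It follows that
\[
\E P^2\leq6\pi_0^2e^{\eta^2m}+5\pi_0e^{-p/128}\leq11\pi_0^2e^{\eta^2m}.
\]
So $\Phi:=\min_{s\in\mathcal S}|\Xi v_s|$ is at most $\eta\sqrt m$ with probability at least $e^{-\eta^2m}/11$. Since $\Phi$ is $1$-Lipschitz in $\Xi$, concentration first gives $\E\Phi\leq\eta\sqrt m+\sqrt{2\eta^2m+2\log11}$, and then $\Phi\leq3\eta\sqrt m$ with probability tending to $1$. Finally, $\dist(sb,\ran G)\leq|b|\,|\Xi v_s|/s_{\min}(\Xi)$. There are therefore $s\in\mathcal S$ and $y\in\R^d$ such that
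\[
|Gy-sb|\leq6\eta|b|.
\]

\step{3}{Conclusion}
Let $Y$ have rows $y_1=(z_1+z_2+y)/2$, $y_2=(z_1+z_2-y)/2$, and $y_k=z_k$ for $k\geq3$. Use the identity in the directions where $s_i=1$, and the transposition $(1\,2)$ in the others. This gives $F(Y)^2\leq|Gy-sb|^2/(2d)\leq162\eta^2$.

Suppose that $\|Y-Z_\sigma\|\leq\varrho$. Since $\varrho<1/\kappa$, the permutation $\sigma$ fixes all $k\geq3$, and $|y\pm(z_1-z_2)|\leq\sqrt2\varrho$ for one choice of sign. Then $|sb\pm b|\leq6\eta|b|+5\varrho\sqrt d<|b|$ for small $\varepsilon$. This contradicts $|sb\pm b|^2=2(1\pm\chi(s))|b|^2\geq|b|^2$. Hence $\dist(Y,\M)>\varrho$.

For small $\varepsilon$, \eqref{eq:F} and \eqref{eq:barrier} show that $\Ep(Y)$ is smaller than every value of $\Ep$ at distance $\varrho$ from $\M$. As $\Ep$ is coercive, it attains its minimum over $\{\dist(\cdot,\M)\geq\varrho\}$ at a point $Y^*$ with $\dist(Y^*,\M)>\varrho$. This point is a local minimiser.

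By \eqref{eq:Ep}, $\Ep$ is the minimum of finitely many strictly convex quadratics. Each quadratic that attains this minimum at $Y^*$ has a local minimum there, so $Y^*$ is its unique minimiser. Near $Y^*$, only these quadratics can attain the minimum. The local minimum is therefore strict. \qed

\end{document}
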